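# Delayed Row Generation for Linear Programs with Column-Dependent-Rows: From Finite Convergence to Certificate-Size Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Muter, Birbil and Bülbül (2018) combined Benders decomposition with column-and-row generation for linear programs with column-dependent-rows and proved finite convergence. We show that their algorithm may generate the entire formulation even when two columns certify optimality, and we give a variant that avoids this. A priced column first enters without its linking constraints and is *admitted* only if the solution of a relaxation uses it. We assume a finite optimum and two conditions weaker than the usual block assumptions. Let $m$ be the number of non-linking rows, and let $\kappa$ be the least number of columns that can receive a non-positive price at an optimal dual solution. The Benders subproblem is then enlarged at most $\kappa$ times. If generated linking rows involve no missing column, as in quadratic set covering, at most $(m+1)\kappa$ columns are admitted. For block problems with generic costs, $\kappa$ is at most the size of every column set at which the earlier algorithm can stop. A second admission rule has a bound that depends only on the prices. Both bounds on admitted columns are attained by instances on which no deterministic algorithm does better, if it sees a linking row only after generating it. When generated rows may involve missing columns, exponential growth in $\kappa$ is unavoidable in the same model.

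**Keywords:** linear programming; column-dependent-rows; column-and-row generation; Benders decomposition; iteration bounds; lower bounds.

---

**1. Introduction.** A linear program with column-dependent-rows (CDR-problem) has a moderate number of ordinary constraints and a very large number of *linking* constraints, which matter only when particular columns are present. Muter et al. (2013) introduced the class and gave a generic algorithm for it. Examples include multi-stage cutting stock, quadratic set covering and time-constrained routing. The difficulty is that a missing column must be priced without the dual values of the rows it would bring along. Frangioni and Gendron (2013) and Sadykov and Vanderbeck (2013) study related schemes for extended formulations, and Spliet (2024) interprets simultaneous column-and-row generation as ordinary column generation.

Muter et al. (2018) placed the method inside Benders decomposition (Benders, 1962). Their main result, Theorem 3.1, states that the algorithm is finite and that its solution is optimal once the row-generating pricing subproblem (PSP) returns a non-negative value. It does not limit how much of the formulation is generated, and we know of no later result that does so for this class. Algorithms for linear programming with a separation oracle (Grötschel et al., 1988; Dadush et al., 2022) do not settle the question. Their running time depends on the dimension, which may be exponential for both the primal and the dual of a CDR-problem.

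We replace finite convergence by explicit bounds, for a modified algorithm and under weaker assumptions. Consider a problem with a finite optimum that satisfies Assumptions 3.1 and 3.2, and let $m$ and $\kappa$ be as in the abstract. Under our first admission rule the Benders subproblem changes at most $\kappa$ times. Suppose also that, per admitted column, at most $\Delta$ generated rows involve missing columns. Then at most $(m+1)\sum_{t<\kappa}(1+\Delta)^t$ columns are admitted. For $\Delta=0$, block structure and generic costs, this is within a factor $m+1$ of the smallest set at which the stopping test of Muter et al. (2018) can succeed. In particular, the relaxation of quadratic set covering with integer costs can be solved, given a pricing oracle, in time polynomial in $m$, $\kappa$, the bit length of the costs and the logarithm of the number of columns. Our second rule needs no bound on $m$ or $\Delta$. If $s$ columns have price at least $-\Gamma\le 0$ at an optimal dual solution and all others have price at least $\delta>0$, it admits at most $s(1+\Gamma/\delta)$ columns. Section 4 gives lower bounds for algorithms that see a linking row only after generating it. They are exact for $\Delta=0$ and exponential in $\kappa$ for $\Delta\ge2$.

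Several ideas come from elsewhere. Refining an optimistic relaxation only where its solution requires it is the principle of dynamic discretization discovery (Boland et al., 2017). Adding a small set that must meet an unknown optimal set is the argument of Clarkson (1995), of the approximation of Amaldi and Kann (1998) for unsatisfied linear relations, and of the witness sets of Bruce et al. (2005). The second rule adapts the charging scheme of Bar-Yehuda and Even (1981). The lower bounds embed an AND–OR formula in a CDR-problem and then use standard decision-tree arguments; see Saks and Wigderson (1986).

**2. Motivation.** We consider the master problem

$$
\begin{array}{llll}
(\mathbf{MP}) & \text{minimize} & c^\top y+d^\top x, &\\
& \text{subject to} & Ay\ge a, & (u)\\
& & Bx\ge b, & (v)\\
& & Cy+Dx\ge r, & (w)\\
& & 0\le y\le U,\quad x\ge 0, &
\end{array}
$$

where $U_k\in(0,\infty]$. The $y$-variables, called columns, are indexed by $K$, the $x$-variables by $N$, and the linking rows $Cy+Dx\ge r$ by $I$. These sets are finite but may be huge. The first two groups of constraints contain $m$ rows in total, which we call *coupling rows*. Throughout, (**MP**) has a finite optimal value $Z^*$.

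A set $\bar K\subseteq K$ of admitted columns generates variables $N(\bar K)\subseteq N$ and rows $I(\bar K)\subseteq I$. Let

$$
\Omega(\bar K)=\{(y,x): 0\le y\le U,\ x\ge0,\ y_k=0 \text{ for } k\notin\bar K,\ x_n=0\text{ for } n\notin N(\bar K)\}.
$$

The *restricted problem* minimizes the objective over $\Omega(\bar K)$ subject to the coupling rows and the rows $I(\bar K)$. We denote its value by $Z(\bar K)$. Its Benders cuts come from the points and rays of

$$
\Phi(\bar K)=\Big\{(v,w)\ge0:\ v^\top B_n+\sum_{i\in I(\bar K)}w_iD_{in}\le d_n,\ n\in N(\bar K)\Big\}.
$$

The algorithm of Muter et al. (2018) solves the restricted problem by delayed cut generation. Along the way, its $y$-PSP adds the columns that price out when the missing rows are ignored. The row-generating PSP then lifts the cuts to the missing rows and computes the least reduced cost $\zeta_{yx}$ of a missing column. If $\zeta_{yx}<0$, that column is admitted at once, together with the columns needed to generate its rows. The reduced cost is optimistic, because it gives one column the whole benefit of $x$-variables that also require other columns. The admission may therefore achieve nothing.

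**Example 2.1** *Take $U=\infty$ and the problem*

$$
\begin{array}{ll}
\text{minimize} & 2y_0+3(y_1+y_1')-4x_1+\sum_{t=2}^T\big(21(y_t+y_t')-9x_t\big),\\
\text{subject to} & y_0+y_1+y_1'+8\sum_{t=2}^T(y_t+y_t')\ge1,\\
& y_t-x_t\ge0,\quad y_t'-x_t\ge0,\qquad t=1,\dots,T,
\end{array}
$$

*in non-negative variables, where the pair $\{y_t,y_t'\}$ generates $x_t$ and its two rows. Start from $y_0$ alone. This column forces $u\le2$, so the $y$-PSP never finds a column. Since $x_t\le(y_t+y_t')/2$, a pair $t\ge2$ costs at least $16.5/8>2$ per unit of coverage. The restricted value thus remains $2$ while the first pair is missing. All cuts have right-hand side zero, so each call of the row-generating PSP during this time has $u=2$. It assigns the reduced cost $21-16-9=-4$ to the members of a missing pair $t\ge 2$, and $3-2-4=-3$ to those of the first pair. Hence the first pair is admitted last, and the entire problem is generated in $T$ enlargements. Yet the first pair alone gives $u=1$, where all other reduced costs equal $1$ or $4$.*

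No bound in terms of $m$ and the size of a certificate can therefore hold for that algorithm. We change the moment at which linking rows are generated.

**3. Proposed Methodology.** We first state the assumptions and relate them to the earlier ones. We then describe the relaxation, the admission rules and the analysis.

**3.1 Notation and Previous Work.** Both assumptions are required for every $\bar K\subseteq K$. The $k$th unit vector is $e_k$.

**Assumption 3.1** *Every point of $\Omega(\bar K)$ satisfies the linking rows outside $I(\bar K)$.*

**Assumption 3.2** *For each $k\notin\bar K$, a nonempty polytope $X_k(\bar K)\subset\mathbb R^N_+$ is given. Every feasible solution of* (**MP**) *can be written as*

$$
(y,x)=(y^0,x^0)+\sum_{k\notin\bar K}y_k\,(e_k,\xi^k),\qquad (y^0,x^0)\in\Omega(\bar K),\quad \xi^k\in X_k(\bar K).
$$

Thus $X_k(\bar K)$ contains what one unit of column $k$ might enable. We say that (**MP**) is in *block form* if the following conditions hold.

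- **(B1)** The sets $N$ and $I$ are partitioned into blocks $(N_\beta,I_\beta)$, and $D_{in}=0$ unless $i$ and $n$ belong to the same block. Each block has a nonempty *minimal variable set* $S_\beta\subseteq K$ and is generated exactly when $S_\beta\subseteq\bar K$.
- **(B2)** The rows $I_\beta$ hold whenever $0\le y\le U$, $x$ vanishes on $N_\beta$, and $y_k=0$ for some $k\in S_\beta$. Moreover, $C_{ik}\ge0$ for $i\in I_\beta$ and $k\notin S_\beta$. The second requirement follows from the first if $U_k=\infty$.
- **(B3)** For each $k\in S_\beta$, some row of $I_\beta$ reads $C_{ik}y_k+\sum_{n\in N_\beta}D_{in}x_n\ge0$, with $C_{ik}>0$ and $D_{in}<0$ for all $n\in N_\beta$. We denote the set of such rows by $I_{\beta k}$.

This is our formal reading of Assumptions A.1–A.3 of Muter et al. (2018). The proof of their Lemma 3.4 also uses that the rows $I_{\beta k}$ contain no other $y$-variable. In block form we always take

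$$
X_k(\bar K)=\prod_{\beta:\,k\in S_\beta}X_{\beta k},\qquad X_{\beta k}=\Big\{\xi\in\mathbb R_+^{N_\beta}:\ C_{ik}+\sum_{n\in N_\beta}D_{in}\xi_n\ge0,\ i\in I_{\beta k}\Big\}, \tag{1}
$$

with zeros in the remaining coordinates. Assumption 3.1 follows from (B2). By (B3), $X_{\beta k}$ is a polytope containing $0$, and the part of a feasible $x$ in block $\beta$ lies in $y_kX_{\beta k}$ for every $k\in S_\beta$. Assigning each missing block to one missing member of $S_\beta$ gives Assumption 3.2.

**Example 3.1** *In the linearized quadratic set covering problem (QSC), the coupling rows are covering constraints and $U_k=1$. Each pair $\{k,l\}$ generates a variable $x_{kl}$ and the rows*

$$
y_k+y_l-x_{kl}\le1,\qquad y_k-x_{kl}\ge0,\qquad y_l-x_{kl}\ge0.
$$

*The problem is in block form, with $X_{\beta k}=[0,1]$. Its generated rows contain admitted columns only.*

Our assumptions do not require blocks. For instance, let $y_k$ be the capacity of arc $k$ and $x_n$ the flow on path $n$, with linking rows $y_k-\sum_{n\ni k}x_n\ge0$. Let $\bar K$ generate the rows of its arcs and the paths inside it. A new path may then enter old rows, contrary to (B1). Both assumptions still hold when $X_k(\bar K)$ consists of the flows of value at most one on paths through $k$.

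**3.2 Delayed Cut Generation.** A *provisional column* is a pair $(k,\xi)$, where $k\notin\bar K$ and $\xi$ is a vertex of $X_k(\bar K)$. The *optimistic master problem* is

$$
\begin{array}{lll}
(\mathbf{OMP}) & \text{minimize} & c^\top y+d^\top x,\\
& \text{subject to} & (y,x)=(y^0,x^0)+\sum_{(k,\xi)}\lambda_{k\xi}\,(e_k,\xi),\\
& & Ay\ge a,\quad Bx\ge b,\quad (Cy+Dx)_i\ge r_i,\ \ i\in I(\bar K),\\
& & (y^0,x^0)\in\Omega(\bar K),\quad \lambda\ge0.
\end{array}
$$

Its variables are $y^0$, $x^0$ and $\lambda$; the first constraint only defines $(y,x)$. Given multipliers $p=(u,v,w)$, the reduced cost of a provisional column is

$$
\bar c(k,\xi;\bar K,p)=c_k+d^\top\xi-u^\top A_k-v^\top B\xi-\sum_{i\in I(\bar K)}w_i\big(C_{ik}+(D\xi)_i\big). \tag{2}
$$

Our PSP asks for a provisional column for which (2) is negative. In block form the minimization over $\xi$ separates by blocks. If $I_{\beta k}=\{i\}$, block $\beta$ contributes

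$$
-C_{ik}\max\Big\{0,\ \max_{n\in N_\beta}\frac{v^\top B_n-d_n}{|D_{in}|}\Big\},
$$

which is its contribution to the row-generating PSP of Muter et al. (2018) with a single optimality cut.

To apply Benders decomposition, we keep $y^0$ and $\lambda$ in the master and move $x^0$ to the subproblem. With $\hat x=\sum\lambda_{k\xi}\xi$, the master minimizes $c^\top y+d^\top\hat x+z$. A point $(v,w)\in\Phi(\bar K)$ gives the cut

$$
z\ge v^\top(b-B\hat x)+\sum_{i\in I(\bar K)}w_i\,(r-Cy-D\hat x)_i,
$$

and a ray gives the same inequality with $0$ in place of $z$. Provisional columns do not change $\Phi(\bar K)$. For fixed $\bar K$ we therefore have ordinary Benders decomposition with column generation, over finitely many cuts and columns. If the cuts $(v^t,w^t)$ have dual values $\gamma_t$, columns are priced by (2) at $(v,w)=\sum_t\gamma_t(v^t,w^t)$. The analysis below applies to any exact method for (**OMP**).

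**3.3 Delayed Row Generation.** We call a row $i\in I(\bar K)$ *open* if $C_{ik}+(D\xi)_i\ne0$ for some provisional column $(k,\xi)$. Let $o(\bar K)$ be the number of open rows. For QSC it is always zero.

The algorithm starts with $\bar K=\emptyset$ and with a credit $h_k=0$ for every column; only positive credits are stored. It repeats the following round.

1. Solve (**OMP**). Obtain an optimal solution or, if the problem is unbounded, a recession direction of negative cost. Choose it with at most $m+1+o(\bar K)$ positive components of $\lambda$ (Lemma 3.1). Put $\eta_k=\sum_\xi\lambda_{k\xi}$ for $k\notin\bar K$ and $\eta_k=0$ for $k\in\bar K$.
2. If $\eta=0$, stop and return $(y,x)$.
3. Enlarge $\bar K$ by one of the following rules, fixed in advance, and generate $N(\bar K)$ and $I(\bar K)$.
   - *Batch rule.* Admit every $k$ with $\eta_k>0$.
   - *Credit rule.* Replace $h$ by $h+\tau\eta$, where $\tau=\min\{(1-h_k)/\eta_k:\eta_k>0\}$. Admit the columns whose credit has reached one.

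The dual polyhedron of the Benders subproblem changes only in Step 3. The old cuts may be discarded there without affecting our bounds.

**3.4 Convergence Analysis.** We use three lemmas. The first justifies Step 1. The second shows that the columns selected there have non-positive average price at every optimal dual solution. The third relates these prices to the earlier stopping test.

**Lemma 3.1 (Relaxation and Sparsity)** *The problem* (**OMP**) *is feasible, and its value is at most $Z^*$. It has an optimal solution or a recession direction of negative cost with at most $m+1+o(\bar K)$ positive components of $\lambda$.*

Proof. Decompose an optimal solution of (**MP**) by Assumption 3.2, and write each $\xi^k$ as a convex combination of vertices. This gives a feasible solution of (**OMP**) of cost $Z^*$. Hence (**OMP**) has an optimal solution or a recession direction of negative cost.

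The vector $\lambda$ enters the problem only through its contributions to the objective, the $m$ coupling rows and the $o(\bar K)$ open rows. By Carathéodory's theorem for cones, some $\lambda'\ge0$ with at most $m+1+o(\bar K)$ positive components makes the same contributions. □

For $p=(u,v,w)\ge0$, define the Lagrangian

$$
L_p(y,x)=c^\top y+d^\top x+u^\top(a-Ay)+v^\top(b-Bx)+w^\top(r-Cy-Dx).
$$

Let $L_p^{\bar K}$ be the same expression with the last term restricted to $I(\bar K)$. We call $p$ *optimal* if $L_p(y,x)\ge Z^*$ for all $0\le y\le U$ and $x\ge0$. Such vectors exist by LP duality. The *price* of column $k$ at $p$ is the lowest reduced cost that the PSP can assign to it:

$$
\rho_k(p)=\min\{\bar c(k,\xi;\bar K,p):\ \bar K\subseteq K\setminus\{k\},\ \xi\in X_k(\bar K)\}.
$$

In QSC, for example, $\rho_k(p)=c_k-u^\top A_k+\sum_{l\ne k}\min\{0,d_{kl}\}$. We put

$$
\kappa=\min_{p\text{ optimal}}\big|\{k\in K:\rho_k(p)\le0\}\big|.
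$$

The algorithm does not need to know $\kappa$ or any optimal $p$.

**Lemma 3.2 (Average Price)** *In every round and for every optimal $p$,*

$$
\sum_k\eta_k\,\rho_k(p)\le0. \tag{3}
$$

*The inequality is strict if* (**OMP**) *is unbounded or has value less than $Z^*$.*

Proof. Take any feasible solution of (**OMP**), and define $\eta$ from it as in Step 1. Feasibility and $p\ge0$ give

$$
c^\top y+d^\top x\ \ge\ L_p^{\bar K}(y,x)=L_p^{\bar K}(y^0,x^0)+\sum_{(k,\xi)}\lambda_{k\xi}\,\bar c(k,\xi;\bar K,p).
$$

By Assumption 3.1, the terms of $L_p(y^0,x^0)$ that are omitted in $L_p^{\bar K}(y^0,x^0)$ are non-positive. Thus $L_p^{\bar K}(y^0,x^0)\ge L_p(y^0,x^0)\ge Z^*$, and

$$
c^\top y+d^\top x-Z^*\ \ge\ \sum_k\eta_k\,\rho_k(p). \tag{4}
$$

For an optimal solution, both claims follow from (4) and Lemma 3.1. For a recession direction, apply (4) to a feasible point plus $t$ times the direction, divide by $t$, and let $t\to\infty$. The left side tends to the negative cost of the direction, and the right side tends to the sum in (3). □

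Let (**MP**) be in block form. We call $K^*\subseteq K$ a *terminal set* if $Z(K^*)$ is finite and there are finitely many points and rays of $\Phi(K^*)$ with two properties. First, the Benders master over $K^*$ with these cuts has value $Z(K^*)$. Second, the row-generating PSP of Muter et al. (2018) returns $\zeta_{yx}\ge0$ at some optimal dual solution of that master. Their algorithm stops only at terminal sets, whatever its initial columns and tie-breaking rules.

**Lemma 3.3 (Terminal Sets)** *Let* (**MP**) *be in block form.*

*(i) For every terminal set $K^*$, there is an optimal $p$ with $\rho_k(p)\ge\zeta_{yx}$ for all $k\notin K^*$.*

*(ii) Fix all data except $c$. If $c$ lies outside a certain finite union of hyperplanes, then for every terminal set $K^*$ there is an optimal $p$ with $\rho_k(p)>0$ for all $k\notin K^*$.*

Proof. See Appendix A. □

We call the cost vectors in part (ii) *generic*. The main result now follows.

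**Theorem 3.1 (Correctness and Size Bounds)** *Suppose that* (**MP**) *has a finite optimal value and satisfies Assumptions 3.1 and 3.2. Under either rule, the algorithm stops with an optimal solution of* (**MP**)*. Moreover, the following statements hold.*

*(i) The batch rule enlarges $\bar K$ at most $\kappa$ times. If $o(\bar K)\le\Delta|\bar K|$ for all $\bar K$, the final set satisfies*

$$
|\bar K|\le(m+1)\sum_{t=0}^{\kappa-1}(1+\Delta)^t. \tag{5}
$$

*In particular, $|\bar K|\le(m+1)\kappa$ if there are no open rows.*

*(ii) Under the credit rule, the final set satisfies*

$$
|\bar K|\le\big|\{k:\rho_k(p)<\delta\}\big|+\frac1\delta\sum_{k\in K}\max\{0,-\rho_k(p)\} \tag{6}
$$

*for every optimal $p$ and every $\delta>0$.*

*(iii) Let* (**MP**) *be in block form, and let $K^*$ be any terminal set. Under the batch rule, the value of* (**OMP**) *reaches $Z^*$ after at most $|K^*|$ enlargements. If $\zeta_{yx}>0$ or $c$ is generic, then $\kappa\le|K^*|$.*

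Proof. Every enlargement admits a new column, so the algorithm stops. At that point $\eta=0$, and Lemma 3.2 shows that (**OMP**) is bounded and has value $Z^*$. The returned point lies in $\Omega(\bar K)$ and satisfies the coupling rows and the rows $I(\bar K)$. It satisfies the remaining rows by Assumption 3.1 and is therefore optimal.

(i) Let $p$ attain $\kappa$. If $\eta\ne0$, then (3) gives a missing column with $\eta_k>0$ and $\rho_k(p)\le0$, and the batch rule admits it. This can happen at most $\kappa$ times. Let $s_t$ be the size of $\bar K$ after $t$ enlargements. Then $s_0=0$, and Step 1 gives $s_{t+1}\le s_t+m+1+\Delta s_t$. Solving the recurrence yields (5).

(ii) The credits always lie in $[0,1]$, and admitted columns have credit one. The final vector $h$ is a non-negative combination of the vectors $\eta$ of all rounds. Hence $\sum_kh_k\rho_k(p)\le0$ by (3), and

$$
\delta\,\big|\{k\in\bar K:\rho_k(p)\ge\delta\}\big|\ \le\ \sum_kh_k\max\{0,\rho_k(p)\}\ \le\ \sum_k\max\{0,-\rho_k(p)\}.
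$$

Adding the columns with $\rho_k(p)<\delta$ gives (6).

(iii) Take $p$ from Lemma 3.3(i). While the value of (**OMP**) is below $Z^*$, inequality (3) is strict. The batch rule then admits a column of negative price, and every such column belongs to $K^*$. This proves the first claim. If $\zeta_{yx}>0$ or $c$ is generic, Lemma 3.3 gives an optimal $p$ whose non-positive prices all occur in $K^*$. □

The theorem counts admitted columns, which determine the linking rows. The work spent on provisional columns can also be bounded.

**Corollary 3.1 (Running Time)** *In the setting of Theorem 3.1, let the data be rational and let the PSP be given by an oracle that accepts any non-negative rational multipliers. Suppose that a bound $\varphi$ is known on the encoding lengths of the current restricted problem and of the cost and row coefficients of each provisional column. Then Step 1 can be performed with time and oracle calls polynomial in $\varphi$. In particular, the batch rule solves the LP relaxation of QSC with integer costs of at most $\sigma$ bits in oracle time polynomial in $m$, $\kappa$, $\sigma$ and $\log|K|$.*

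Proof. The PSP and the explicit columns form a separation oracle for the dual of (**OMP**). By Grötschel et al. (1988, Theorem 6.4.9), a deterministic algorithm optimizes over a rational polyhedron given by such an oracle, or finds it empty, in time polynomial in the dimension and the encoding lengths of the inequalities and the objective.

Its run would be the same on the polyhedron defined by the explicit inequalities and the polynomially many inequalities returned by the oracle. That polyhedron therefore has the same optimal value, or is also empty. LP duality or Farkas' lemma, applied to this explicit system, gives an optimal solution or a negative recession direction of (**OMP**) in polynomial time. The reduction in Lemma 3.1 is done by Gaussian elimination.

For QSC, there are at most $\kappa+1$ rounds. Each restricted problem has at most $(m+1)\kappa$ columns and $3\binom{(m+1)\kappa}{2}$ linking rows. The cost of a provisional column has $O(\sigma+\log|K|)$ bits. □

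**4. Lower Bounds.** We now ask whether another algorithm could admit fewer columns. An *exact algorithm* is given a family of instances and must return the optimal value of an unknown member. It knows all data common to the family, may admit columns in any order, and sees the rows $I(\bar K)$ generated so far. Computation is free. Pricing is free as well, because in the families below the PSP depends only on common data and generated rows. A randomized exact algorithm must be correct for every outcome of its random choices.

Fix integers $m,g,\Delta\ge1$ and $\ell\ge0$. We partition the columns into groups, which are the nodes of $m+1$ complete $\Delta$-ary trees of height $\ell$ with roots $G_0,\dots,G_m$. A leaf group has $g$ columns, and an inner group has one. The numbers of leaf groups and of all groups are

$$
\Lambda=(m+1)\Delta^\ell,\qquad \Lambda'=(m+1)\sum_{t=0}^{\ell}\Delta^t.
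$$

Put $s=\ell+g$, $\varepsilon=1/\big(\Lambda'+\tfrac1{2s}\big)$ and $y(G)=\sum_{k\in G}y_k$. Each column of a leaf group has a hidden coefficient $f_k\in\{0,1\}$. We call such a column *flagged* if $f_k=1$ and *unflagged* otherwise. The instance is

$$
\begin{array}{llll}
\text{minimize} & \sum_{k}\big((1+\varepsilon)y_k-x_k+x_k'\big)-y(G_0), & &\\
\text{subject to} & y(G_j)-y(G_0)\ge0, & j=1,\dots,m, & \text{(7a)}\\
& y_k-x_k-x_k'\ge0, & k\in K, & \text{(7b)}\\
& y(G)-x_k+x_k'\ge0, & G\text{ a child of the inner group }\{k\}, & \text{(7c)}\\
& f_k\,(x_k'-x_k)\ge0, & k\text{ in a leaf group}, & \text{(7d)}\\
& 0\le y\le1,\quad x,x'\ge0. & &
\end{array}
$$

Column $k$ generates $x_k$, $x_k'$ and its rows (7b)–(7d). The problem is in block form and has a finite optimum. Only the rows (7c) can be open, so $o(\bar K)\le\Delta|\bar K|$. If $\ell=0$, there are no open rows.

**Proposition 4.1** *(i) If every leaf group has an unflagged column, then $Z^*<0$.*

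*(ii) If some leaf group is entirely flagged, then $Z^*=0$. In this case there is an optimal $p$ with $\rho_k(p)=\varepsilon-1$ for $s$ columns and $\rho_k(p)=\varepsilon$ for all others. These $s$ columns form a terminal set with $\zeta_{yx}=\varepsilon$.*

Proof. (i) Choose one column from every group, taking an unflagged one from each leaf group. Set $y_k=x_k=1$ for these columns and all other variables to zero. This point is feasible and costs $\varepsilon\Lambda'-1<0$.

(ii) Let $K^*$ be the union of the groups on the path from a root $G_j$ to an entirely flagged leaf group, so that $|K^*|=s$. Take $u=e_j$ if $j\ge1$, and $u=0$ if $j=0$. Give multiplier one to the rows (7c) along the path, to the rows (7d) of its leaf group, and to the rows (7b) of the columns outside $K^*$. Give multiplier zero to the other linking rows. Substitution yields

$$
L_p=\varepsilon\sum_{k\in K}y_k+2\sum_{k\notin K^*}x_k'\ \ge\ 0.
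$$

The zero vector is feasible, so $Z^*=0$ and $p$ is optimal.

In (2), the best choice of $\xi$ is $(x_k,x_k')=(1,0)$, which reduces the cost $1+\varepsilon$ to $\varepsilon$. The term $-y(G_0)$ and the rows (7a) and (7c) together contribute $0$ if $k\notin K^*$. If $k\in K^*$, they contribute $-1$ when $k$ lies in the root group or its parent is admitted, and $0$ otherwise. This gives the prices.

Finally, the restriction of $w$ to $I(K^*)$ lies in $\Phi(K^*)$. The Benders master with this single cut has value $0$, with $u$ as an optimal dual solution. The row-generating PSP then assigns $\varepsilon$ to every missing column. □

**Theorem 4.1 (Lower Bound)** *Every deterministic exact algorithm admits at least $\Lambda g$ columns on some instance described in Proposition 4.1(ii). Every randomized exact algorithm admits at least $\Lambda g/4$ columns in expectation on some such instance.*

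Proof. An adversary fixes $f_k$ when $k$ is admitted. It sets $f_k=0$ exactly when $k$ is the last missing column of its leaf group and another leaf group still has missing columns.

Suppose that some leaf column is still missing. Every completely admitted leaf group then contains an unflagged column, and every other leaf group has shown flagged columns only. Leaving all missing leaf columns unflagged gives $Z^*<0$, while flagging them all gives $Z^*=0$. The algorithm must therefore admit all $\Lambda g$ leaf columns. The group completed last is entirely flagged, as required. The randomized case is proved in Appendix B. □

Three choices of the parameters show how sharp Theorem 3.1 is for deterministic algorithms. For randomized algorithms, each comparison loses a further factor of at most four.

- For $\ell=0$, we have $\kappa\le g$ and no open rows, and $(m+1)g$ admissions are necessary. The bound $(m+1)\kappa$ is thus exact, and so is the factor $m+1$ relative to terminal sets with $\zeta_{yx}>0$. With $\delta=\varepsilon$, the right side of (6) is $s/\varepsilon=(m+1)g+\frac12$. Its integer part is attained too.
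- For $g=1$, we have $\kappa\le s$, and $(m+1)\Delta^{s-1}$ admissions are necessary. Exponential growth is therefore unavoidable for $\Delta\ge2$. The bound (5) exceeds this number by a factor of at most $(1+1/\Delta)^s$, which is less than $e$ when $\Delta\ge s$.
- For $\Delta\ge2$ and $g\ge\ell$, the bound (6) gives $|\bar K|\le s\Lambda'\le4\Lambda g$. It is thus within a factor four of the best possible even with a single coupling row.

The condition that $\zeta_{yx}>0$ or $c$ is generic cannot be dropped from Theorem 3.1(iii). Minimize $\sum_k(2y_k-x_k+x_k')$ subject to $\sum_ky_k\ge1$ and the rows (7b) and (7d) for every $k$, with $U=\infty$. The value is $2$ if all columns are flagged. If exactly one column is unflagged, the value is $1$, and that column alone is a terminal set with $u=1$ and $\zeta_{yx}=0$. An adversary that reveals it last forces every deterministic exact algorithm to admit all of $K$.

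**5. Conclusions.** Generating linking rows only for columns used by an optimistic relaxation turns the finite convergence theorem for CDR-problems into a quantitative one. Under Assumptions 3.1 and 3.2, the batch rule changes the Benders subproblem at most $\kappa$ times. Without open rows it admits at most $(m+1)\kappa$ columns, which is optimal for deterministic algorithms in the model of Section 4. Open rows can force exponential growth in $\kappa$, but the credit rule shows that this requires positive prices that are very small relative to the negative ones.

Two questions remain open. For fixed $\Delta\ge1$, the base of the exponential lies between $\Delta$ and $1+\Delta$, and we have not determined it. The polynomial bound of Corollary 3.1 relies on the ellipsoid method, and we do not prove such a bound for a simplex-based Benders loop within a round. We also report no computational experiments, so the practical effect of the two rules is untested.

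**Appendix A.** We prove Lemma 3.3. The case $K^*=K$ is trivial, so let $K^*\ne K$. We call $p=(u,v,w)\ge0$, with $w$ defined on $I(K^*)$, a *certificate with margin* $\zeta\ge0$ if

$$
L_p^{K^*}\ge Z(K^*)\ \text{ on }\Omega(K^*),\qquad \bar c(k,\xi;K^*,p)\ge\zeta\ \text{ for all provisional columns.} \tag{8}
$$

For $k\in S_\beta$, let

$$
\alpha_{\beta k}=\max_{\xi\in X_{\beta k}}\sum_{n\in N_\beta}(v^\top B_n-d_n)\,\xi_n\ \ge\ 0.
$$

By LP duality,

$$
\alpha_{\beta k}=\min\Big\{\sum_{i\in I_{\beta k}}C_{ik}\omega_i:\ \omega\ge0,\ \sum_{i\in I_{\beta k}}D_{in}\omega_i\le d_n-v^\top B_n,\ n\in N_\beta\Big\}. \tag{9}
$$

By (1) and (B1), the second condition in (8) reads

$$
c_k-u^\top A_k-\sum_{i\in I(K^*)}C_{ik}w_i-\sum_{\beta:\,k\in S_\beta}\alpha_{\beta k}\ \ge\ \zeta,\qquad k\notin K^*. \tag{10}
$$

*Step 1: a terminal set has a certificate with margin $\zeta_{yx}$.* Let $(v^t,w^t)$ be its points and rays, and let $(u,\gamma)$ be the optimal dual solution of the Benders master. The weights $\gamma_t$ of the points sum to one, so $(v,w)=\sum_t\gamma_t(v^t,w^t)\in\Phi(K^*)$. On $\Omega(K^*)$, the function $L_p^{K^*}$ equals the Lagrangian of the Benders master plus a linear function of $x$ with non-negative coefficients. This gives the first condition in (8).

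For each missing $k$, each block with $k\in S_\beta$ and each cut $t$, the PSP of Muter et al. (2018, problem (21)) computes a vector $\omega^{\beta kt}\ge0$ on $I_{\beta k}$. It satisfies the constraints of (9) with $v^t$ in place of $v$, and with $d_n$ replaced by $0$ if $t$ is a ray. The PSP returns

$$
\zeta_{yx}=\min_{k\notin K^*}\Big\{c_k-u^\top A_k-\sum_{i\in I(K^*)}C_{ik}w_i-\sum_{\beta:\,k\in S_\beta}\ \sum_{i\in I_{\beta k}}C_{ik}\sum_t\gamma_t\omega_i^{\beta kt}\Big\}.
$$

That paper also optimizes over subfamilies of the blocks, but the full family is optimal because every subtracted block term is non-negative. The vector $\sum_t\gamma_t\omega^{\beta kt}$ is feasible in (9), so its cost is at least $\alpha_{\beta k}$. Hence (10) holds with $\zeta=\zeta_{yx}$.

*Step 2: a certificate with margin $\zeta$ extends to an optimal $p$ with $\rho_k(p)\ge\zeta$ outside $K^*$.* For each block not generated by $K^*$, choose one $k\in S_\beta\setminus K^*$. Set $w$ equal to a minimizer of (9) on $I_{\beta k}$ and to zero on the other rows of the block.

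The newly priced rows have right-hand side zero and contain no column of $K^*$ and no variable of $N(K^*)$. Thus $L_p=L_p^{K^*}$ on $\Omega(K^*)$. The coefficient of $x_n$ in $L_p$ is non-negative for $n\notin N(K^*)$ by (9). The coefficient of $y_k$ is non-negative for $k\notin K^*$ by (10) and $\alpha_{\beta k}\ge0$. Hence $L_p\ge Z(K^*)$ for all $0\le y\le U$ and $x\ge0$. Assumption 3.1 gives $Z(K^*)\ge Z^*$, so $p$ is optimal.

Now let $k\notin K^*$ and $\bar K\subseteq K\setminus\{k\}$. Every row in $I(\bar K)\cup I(K^*)$ belongs to a block with $k\notin S_\beta$, so $C_{ik}\ge0$ there by (B2). A row of $I(\bar K)\setminus I(K^*)$ with $w_i>0$ lies in $I_{\beta l}$ for some $l\ne k$, so it has $C_{ik}=0$. Consequently,

$$
\sum_{i\in I(\bar K)}C_{ik}w_i\le\sum_{i\in I(K^*)}C_{ik}w_i.
$$

Also, $D\xi$ vanishes on $I(\bar K)$ for $\xi\in X_k(\bar K)$. It follows from (10) that $\bar c(k,\xi;\bar K,p)\ge\zeta$, and so $\rho_k(p)\ge\zeta$. Steps 1 and 2 prove part (i).

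*Step 3: generic costs.* For fixed $\bar K$, the feasible set of (**OMP**) does not depend on $c$. Its optimal value is a polyhedral concave function of $c$, and the vector $y$ of any optimal solution is a supergradient. Outside a finite union of hyperplanes, this function is differentiable wherever it is finite, so the optimal $y$ is unique. Take the union of these hyperplanes over all $\bar K$, and let $c$ lie outside it.

Let $K^*$ be terminal. By Step 1 and weak duality, (**OMP**) over $K^*$ has value at least $Z(K^*)$. An optimal solution of the restricted problem, with $\lambda=0$, is therefore optimal for it. Since the optimal $y$ is unique, every optimal solution has $\lambda=0$. By strict complementarity (Goldman and Tucker, 1956), some optimal dual solution gives a positive reduced cost to every non-negative variable that vanishes in all optimal solutions. This dual solution is a certificate with positive margin, and Step 2 proves part (ii). □

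**Appendix B.** We prove the randomized part of Theorem 4.1. Choose $f$ by leaving one uniformly random column unflagged in each leaf group, independently. For a leaf group $H$, let $f^H$ be obtained by flagging the remaining column of $H$. Each $f^H$ is covered by Proposition 4.1(ii). By averaging, it suffices to show that every deterministic exact algorithm admits at least $\Lambda g/4$ columns in expectation on $f^H$, where $H$ is uniformly random. We may assume that columns are admitted one at a time.

The optimal values for $f$ and $f^H$ differ, so the run on $f$ admits all $\Lambda$ unflagged columns. Let $T_i$ be the number of its admissions up to and including the $i$th of them. The runs on $f$ and $f^H$ agree until the unflagged column of $H$ is admitted. The expectation in question is therefore at least $\Lambda^{-1}\sum_{i=1}^\Lambda\mathbb E[T_i]$.

Fix $i$, a leaf group $G$, and the flags outside $G$. Run the algorithm with all of $G$ flagged until it stops or has met $i$ unflagged columns. Let $q$ be the number of columns of $G$ admitted in this run. In the run on $f$, the unflagged column of $G$ is among the first $T_i$ admissions exactly when it is one of these $q$ columns, which has probability $q/g$. The expected number of columns of $G$ among the first $T_i$ admissions is at least

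$$
\frac1g\sum_{t=1}^g\min\{t,q\}\ \ge\ \frac q2\ =\ \frac g2\cdot\frac qg .
$$

Exactly $i$ groups have their unflagged column among the first $T_i$ admissions. Taking expectations and summing over $G$ gives $\mathbb E[T_i]\ge ig/2$. The average over $i$ is at least $(\Lambda+1)g/4$. □

**References**

Amaldi, E. and Kann, V. (1998). On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoretical Computer Science*, 209:237–260.

Bar-Yehuda, R. and Even, S. (1981). A linear-time approximation algorithm for the weighted vertex cover problem. *Journal of Algorithms*, 2(2):198–203.

Benders, J. F. (1962). Partitioning procedures for solving mixed-variables programming problems. *Numerische Mathematik*, 4:238–252.

Boland, N., Hewitt, M., Marshall, L., and Savelsbergh, M. (2017). The continuous-time service network design problem. *Operations Research*, 65(5):1303–1321.

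Bruce, R., Hoffmann, M., Krizanc, D., and Raman, R. (2005). Efficient update strategies for geometric computing with uncertainty. *Theory of Computing Systems*, 38(4):411–423.

Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2):488–499.

Dadush, D., Végh, L. A., and Zambelli, G. (2022). On finding exact solutions of linear programs in the oracle model. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*. Full version: arXiv:2606.11820.

Frangioni, A. and Gendron, B. (2013). A stabilized structured Dantzig–Wolfe decomposition method. *Mathematical Programming*, 140:45–76.

Goldman, A. J. and Tucker, A. W. (1956). Theory of linear programming. In *Linear Inequalities and Related Systems*, pages 53–97. Princeton University Press.

Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin.

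Muter, İ., Birbil, Ş. İ., and Bülbül, K. (2013). Simultaneous column-and-row generation for large-scale linear programs with column-dependent-rows. *Mathematical Programming*, 142:47–82.

Muter, İ., Birbil, Ş. İ., and Bülbül, K. (2018). Benders decomposition and column-and-row generation for solving large-scale linear programs with column-dependent-rows. *European Journal of Operational Research*, 264(1):29–45.

Sadykov, R. and Vanderbeck, F. (2013). Column generation for extended formulations. *EURO Journal on Computational Optimization*, 1:81–115.

Saks, M. and Wigderson, A. (1986). Probabilistic Boolean decision trees and the complexity of evaluating game trees. In *Proceedings of the 27th Annual Symposium on Foundations of Computer Science*, pages 29–38.

Spliet, R. (2024). A simple perspective on simultaneous column and row generation. *Operations Research Forum*, 5.
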